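# Random versus designed temporal networks: synchronization in the large-network limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal networks with commuting Laplacians can be designed to synchronize oscillators on a coupling budget at which every static network fails. Zhang and Strogatz asked whether random, noncommuting networks could do better still. We show that they cannot, in the limit of many nodes, when the node labels are shuffled independently at every switch. Such a network is matched or outperformed, in its almost sure transverse Lyapunov exponent, by a commuting network with the same budget and eigenvalue distribution, possibly with signed weights. This holds at every fixed switching rate, for periodic or chaotic oscillators of any dimension. We assume that the Laplacians have bounded norm, that their eigenvalue distribution converges, and a nondegeneracy condition that is automatic when the limit has infinite support. For undirected networks of bounded degree with a local limit, we also determine the limiting exponent exactly.

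## I. Introduction

Oscillators pay for synchrony with coupling, and coupling is often scarce. On a static network, the master stability function [1] reduces the cost to a property of the Laplacian eigenvalues, and the cheapest networks are those whose nontrivial eigenvalues coincide [2]. Zhang and Strogatz [3] showed that temporal networks can break this limit. Their designs move the eigenvalues and keep the eigenvectors fixed, so that Laplacians at different times commute [4,5]. They left open whether random changes in the network, which generally destroy commutativity, can outperform such designs.

The available theory does not decide this. Rapidly switching networks behave like their time averages [6,7]. At finite switching rates there are mean-square criteria for coupled maps [8], almost sure criteria for two maps [9], a Floquet theory for commuting networks of saddle-focus oscillators [10], and numerical methods for noncommuting networks [11]. The evidence on noncommutativity points both ways: it slows diffusion [12], yet it can widen the range of stable synchrony [5]. For scalar nodes, a determinant bounds the effect of any sequence of networks. For higher-dimensional nodes this bound is too weak, because it averages stable and unstable directions.

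Here we answer the question for large networks whose labels are shuffled independently at each switch, under assumptions (A1)–(A3) below. Theorem 1 shows that such a network is asymptotically no better than a commuting *twin* built from its own eigenvalues. Theorem 2 gives the exact limiting exponent for undirected networks of bounded degree with a local limit. It is a master stability criterion that needs neither commutativity nor fast switching. For one-dimensional maps on such networks, with nonnegative weights and coupling below an explicit bound, the twin is strictly better than the optimal static network and the random network is strictly worse.

The link between sparse random matrix products and branching random walks is due to Cook and Derrida [13]. For scalar nodes, Theorem 2 has the form of their prediction and of the free energy of a branching random walk [14], and we claim no novelty for that form. We also borrow Laplace-transform arguments from the theory of smoothing transforms [15], and the invariant subspaces of Furstenberg and Kifer [16]. Our contribution is the comparison with commuting networks, and the treatment of matrix weights driven by an arbitrary ergodic orbit.

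## II. Oscillators on randomly relabeled networks

Consider $n$ identical oscillators,

$$\dot x_i=F(x_i)-\sigma\sum_{j}L_{ij}(t)H(x_j),\qquad x_i\in\mathbb R^d,\tag{1}$$

with $F,H$ of class $C^1$ and $L\mathbf 1=0$. Under the normalization $\operatorname{tr}L=n-1$, the constant $\sigma$ is the budget per node. Weights may be directed or signed unless stated otherwise. The network is constant on intervals of a fixed length $\tau$, and exponents are measured per interval.

An ergodic probability-preserving system $(\Omega,\mu,\theta)$ generates a synchronous orbit $s(t)$ in a fixed compact set. For each $n$ it also generates Laplacians $K_{n,\omega}$, which we call *snapshots*. On interval $j$ the network is

$$L_j=\Pi_j\,K_{n,\theta^j\omega}\,\Pi_j^{\mathsf T},\tag{2}$$

where the $\Pi_j$ are independent uniform permutation matrices, independent of $\omega$. Every i.i.d. sequence of random graphs whose law ignores the node labels has this form. The snapshots may also be periodic, correlated, or dependent on the orbit. We write $\mathbb E$ for expectation at fixed $\omega$.

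For $z\in\mathbb C$, let $\Phi_\omega(z)$ be the propagator over one interval of

$$\dot\xi=[JF(s)-\sigma z\,JH(s)]\,\xi .$$

The Dyson series gives $\Phi_\omega(z)=\sum_r z^rC_r(\omega)$ with $\|C_r\|\le c^{r+1}/r!$. The linearized network has propagator $\Phi_\omega(L)=\sum_rL^r\otimes C_r(\omega)$. Let $\Gamma_n$ be its almost sure top Lyapunov exponent modulo synchronous perturbations. Our assumptions are as follows.

**(A1)** $\|K_{n,\omega}\|\le R$ for a constant $R$.

**(A2)** The empirical eigenvalue distribution $\rho_{n,\omega}$ of $K_{n,\omega}$ converges weakly to some $\rho_\omega$, in $\mu$-probability.

Call a measurable family of subspaces $E_\omega\subset\mathbb C^d$ *invariant* if $\Phi_\omega(\lambda)E_\omega\subset E_{\theta\omega}$ for almost every $\omega$ and all $\lambda\in\operatorname{supp}\rho_\omega$. Its dimension is then almost everywhere constant. Call $\Phi$ *irreducible* if the only invariant families are $0$ and $\mathbb C^d$.

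**(A3)** Either $\Phi$ is irreducible, or for almost every $\omega$ one of the following holds:

- $\operatorname{supp}\rho_\omega$ is infinite;
- every $K_{n,\omega}$ is diagonalizable, with all its eigenvalues in $\operatorname{supp}\rho_\omega$.

The last two alternatives impose nothing on the oscillator. They cover, for example, random regular graphs of degree at least two and random matchings with a fixed weight.

By (A1) there is $\kappa>1$ such that

$$\|\Phi_\omega(K_{n,\omega})^{\pm1}\|\le\kappa .\tag{3}$$

The same bound follows for $\Phi_\omega(\lambda)$ at the eigenvalues of the snapshots and on $\operatorname{supp}\rho_\omega$. All results also apply to coupled maps, with $\Phi_\omega(z)$ the Jacobian of one step, provided (3) is assumed.

We make two reductions. First, we replace $K$ by $(I-\mathbf 1\mathbf 1^{\mathsf T}/n)K$. This preserves the eigenvalues, the transverse dynamics and our assumptions, and it does not change undirected networks. Transverse perturbations are now the *centered* vectors, $\sum_iX_i=0$.

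Second, we choose a maximal chain of invariant families. In measurable orthonormal frames, it makes $\Phi_\omega(\lambda)$ block triangular on $\operatorname{supp}\rho_\omega$. We call the irreducible diagonal blocks *factors*. By (A3), $\Phi_\omega(K_{n,\omega})$ respects the same chain. Indeed, if the support is infinite, analyticity extends the invariance to all $z$, and otherwise we diagonalize $K_{n,\omega}$. Each factor inherits (3) and the bounds on $C_r$. The top exponent of a bounded block triangular cocycle is the largest top exponent of its diagonal blocks [16]. It therefore suffices to prove our theorems for irreducible $\Phi$.

## III. Commuting networks that match or outperform random ones

The *twin* of an undirected network is defined as follows. Fix an orthonormal basis $v_2,\dots,v_n$ of $\mathbf 1^\perp$. On each interval, deal the nontrivial eigenvalues of the snapshot to these vectors in an independent, uniformly random order, and set $L=\sum_i\lambda_iv_iv_i^{\mathsf T}$. This is the construction of Ref. [3] with a different eigenvalue schedule.

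For a directed network we use $2n-1$ nodes. We split $\mathbf 1^\perp$ into $n-1$ fixed orthogonal planes, identify each with $\mathbb C$, and let each eigenvalue act on its plane by multiplication.

In both cases the twin's Laplacians commute. At every instant it has the same distribution of nontrivial eigenvalues, and hence the same budget, as the random network. It is open-loop whenever the snapshots are. Let $\gamma_n$ be its transverse exponent.

Draw $\lambda_j$ independently from $\rho_{\theta^j\omega}$, and put

$$\Xi_k=\Phi_{\theta^{k-1}\omega}(\lambda_{k-1})\cdots\Phi_\omega(\lambda_0),\qquad
\gamma=\inf_k\frac1k\int\mathbb E\ln\|\Xi_k\|\,d\mu .\tag{4}$$

Thus $\gamma$ is the top exponent of a $d$-dimensional master stability equation with random gains.

**Theorem 1.** *Under (A1)–(A3),*

$$\liminf_{n\to\infty}\Gamma_n\ \ge\ \gamma\ \ge\ \limsup_{n\to\infty}\gamma_n .$$

The second inequality is immediate. Each mode of the twin sees independent gains, so $\gamma_n$ is given by (4) with the distribution of nontrivial eigenvalues in place of $\rho$. For each $k$, the integral in (4) converges by (A2).

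The first inequality takes four steps. We replace the network by a branching process, bound its typical growth by an average, compare that average with the twin, and rule out slow directions.

### From the network to a branching process

Write $M_j=\Phi_{\theta^j\omega}(K_{n,\theta^j\omega})$ as an $n\times n$ array of $d\times d$ blocks. A particle of generation $j$ carries a vector $w\in\mathbb C^d$. Independently of all other particles, it picks a uniform node $o$ and is replaced by $n$ particles with vectors $(M_j)_{yo}w$, $1\le y\le n$.

Start with one particle $v$, let $\mathcal G_k$ be generation $k$, and set

$$Q_k(v)=\sum_{w\in\mathcal G_k}|w|^2 .$$

This is a random Hermitian form with eigenvalues in $[\kappa^{-2k},\kappa^{2k}]$. All minima and maxima over $v$ below are over unit vectors.

**Lemma 1.** *For each $k$,*

$$\Gamma_n\ge\frac1{2k}\int\min_v\mathbb E\ln Q_k(v)\,d\mu-o(1),$$

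*where the error depends only on $n,k,\kappa,d$.*

*Proof.* Let $S$ be a block matrix, $X$ a centered unit vector and $\pi$ a uniform permutation. We first show that

$$T=\sum_{i\ne i'}X_i^*S_{\pi i,\pi i'}X_{i'}\quad\text{satisfies}\quad\mathbb E|T|^2\le C_d\|S\|^2/n .\tag{5}$$

After splitting into real coordinates, it suffices to treat $\sum_{i\ne i'}x_iy_{i'}S_{\pi i,\pi i'}$, with $S$ real and $x,y$ centered of norm at most one. Expand the square and group the terms by the pattern of coincidences among the four indices.

Within a pattern, the expected product of entries of $S$ is constant. By Cauchy–Schwarz its modulus is at most $\mathbb ES_{\pi1,\pi2}^2\le\|S\|^2/(n-1)$. By inclusion–exclusion, its coefficient is a bounded integer combination of products of sums $\sum_ix_i^ay_i^b$. These sums vanish when $a+b=1$ and have modulus at most one when $a+b\ge2$. This proves (5).

Now let $\mathcal Q_j$ be the form produced by generations $j$ through $k$, so that $\mathcal Q_k=I$ and $\mathcal Q_0=Q_k$. With independent copies $\mathcal Q_j^{(i)}$, define

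$$V_j(X)=\mathbb E\ln\sum_iX_i^*\mathcal Q_j^{(i)}X_i .$$

We claim that, uniformly over nonzero centered $X$,

$$\mathbb E\,V_{j+1}(\Pi M_j\Pi^{\mathsf T}X)=V_j(X)+o(1).\tag{6}$$

Normalize $\|X\|=1$ and put $S=M_j^*\operatorname{diag}(\mathcal Q_{j+1}^{(y)})M_j$. The left side of (6) is $\mathbb E\ln(U+T)$, where $U=\sum_iX_i^*S_{\pi i,\pi i}X_i$. Both $U$ and $U+T$ lie in $[\kappa^{-2k},\kappa^{2k}]$, so (5) lets us drop $T$.

Each block $S_{\pi i,\pi i}$ has the law of $\mathcal Q_j$. Resampling one $\mathcal Q_{j+1}^{(y)}$ changes the diagonal blocks of $S$ by a bounded total amount, because $\sum_o\|(M_j)_{yo}\|^2\le d\kappa^2$. By the Efron–Stein inequality, $n^{-1}\sum_o\phi(S_{oo})$ has variance $O(1/n)$ for every Lipschitz $\phi$. Any fixed number of the blocks $S_{\pi i,\pi i}$, with distinct $i$, are therefore asymptotically independent, uniformly over bounded Lipschitz test functions.

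Expanding $U^m$ gives an average of such mixed moments, with weights $\prod_a|X_{i_a}|^2$ that sum to one. Hence every moment of $U$ agrees, up to a uniform $o(1)$, with that of $\sum_iX_i^*\mathcal Q_j^{(i)}X_i$. Approximating the logarithm by polynomials proves (6).

Let $\Psi$ be the network propagator over $k$ intervals. Iterating (6) and using concavity of the logarithm gives

$$\mathbb E\ln\|\Psi X\|^2=V_0(X)+o(1)\ge\ln\|X\|^2+\min_v\mathbb E\ln Q_k(v)-o(1).$$

Apply this to consecutive blocks of $k$ intervals and integrate over $\omega$. ∎

### From average growth to typical growth

Put $g(t)=\ln(1+t)$. The next lemma needs no bound on the number of children, which is what allows dense networks.

**Lemma 2.** *Fix $k$ and let $D=\kappa^{2k}$. Suppose that a measurable function $b(\omega)$ satisfies*

$$\mathbb E\sum_{w\in\mathcal G_k}g(t|w|^2)\ge g(te^{b(\omega)})\qquad(0<t\le D)\tag{7}$$

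*for every initial unit vector. Then, for every $m$,*

$$\min_v\mathbb E\ln Q_{mk}(v)\ge\sum_{l<m}\big[b(\theta^{lk}\omega)-2\big]-3D^4 .$$

*Proof.* Let $Y(t)=\sum_{w\in\mathcal G_k}g(t|w|^2)$. Since $Y(t)\ge g(tQ_k)\ge g(t/D)$, we may assume $e^b\ge1/D$. Set $\delta=D^{-4}$.

For $t\le D$ we have $0\le Y(t)\le tD$ and

$$g(te^b)-g(te^{b-1})\ge\frac{te^{b-1}}{1+te^{b-1}}\ge\frac t{4D}.$$

Hoeffding's lemma and (7) give

$$\mathbb Ee^{-\delta Y(t)}\le\exp\!\big[-\delta g(te^b)+\delta^2t^2D^2/8\big]\le(1+te^{b-1})^{-\delta}.$$

For $t>D$ we use

$$Y'(t)=\sum_w\frac{|w|^2}{1+t|w|^2}\ge\frac{Q_k}{1+tQ_k}\ge\frac1{D+t}.$$

It follows that $Y(t)\ge Y(D)+\ln[(1+t/D)/2]$. Moreover $(1+De^{b-1})(1+t/D)/2\ge1+te^{b-2}$. Thus, for all $t>0$,

$$\mathbb E\prod_{w\in\mathcal G_k}(1+t|w|^2)^{-\delta}\le(1+te^{b-2})^{-\delta}.\tag{8}$$

Different particles evolve independently, and (8) rescales to initial vectors of any length. We can therefore iterate it. With $\bar b=\sum_{l<m}[b(\theta^{lk}\omega)-2]$, we obtain

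$$\mathbb Ee^{-\delta tQ_{mk}}\le\mathbb E\prod_{w\in\mathcal G_{mk}}(1+t|w|^2)^{-\delta}\le(1+te^{\bar b})^{-\delta}.$$

Markov's inequality, with $t=e^{x-\bar b}$, yields $\Pr(\ln Q_{mk}\le\bar b-x)\le e^{\delta}e^{-\delta x}$. Integrating over $x\ge0$ finishes the proof. ∎

### Comparison with the twin

**Lemma 3.** *Let $\Xi_k^{(n)}$ be defined as in (4), with $\rho_n$ in place of $\rho$. Then (7) holds with*

$$b=2\min_v\mathbb E\ln|\Xi_k^{(n)}v|.$$

*Proof.* Let $M=\Phi(K)$, where $K$ has eigenvalues $\lambda_1,\dots,\lambda_n$. For any $d\times d$ matrix $B$ and vector $v$, form the $nd\times n$ matrix $N=(I\otimes B)M(I\otimes v)$. We claim that

$$\sum_{o,y}g(|BM_{yo}v|^2)\ge\sum_og\big((N^*N)_{oo}\big)\ge\ln\det(I+N^*N)\ge\sum_ig(|B\Phi(\lambda_i)v|^2).\tag{9}$$

The first step is subadditivity of $g$, and the second is Hadamard's inequality.

For the third, pass to an orthonormal basis in which $K$ is upper triangular. Then $N$ is block upper triangular, with diagonal blocks $B\Phi(\lambda_i)v$. The determinant is the Gram determinant of the columns of $\binom{I}{N}$. Column $i$ has squared distance at least $1+|B\Phi(\lambda_i)v|^2$ from the span of the earlier columns. This proves (9).

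Apply (9), divided by $n$, one generation at a time, starting from the last. At each stage let $B$ be $\sqrt t$ times the product of the later factors $\Phi(\lambda)$. The result is

$$\mathbb E\sum_{w\in\mathcal G_k}g(t|w|^2)\ge\mathbb E\,g\big(t|\Xi_k^{(n)}v|^2\big).$$

Since $x\mapsto g(te^x)$ is convex, Jensen's inequality gives (7). ∎

### Absence of slow directions

We use a result of Karlsson and Margulis [17, Prop. 4.2]. Let $a_k$ be an integrable subadditive cocycle over an ergodic system, with $a_k/k\to\alpha>-\infty$. For almost every $\omega$ and every $\varepsilon>0$, there are an integer $J$ and infinitely many $k$ such that

$$a_k(\omega)-a_{k-j}(\theta^j\omega)\ge(\alpha-\varepsilon)j\qquad(J\le j\le k).$$

Suppose that $u_k(\omega,v)$ is continuous in the unit vector $v$ and uniformly $O(k)$. Put $m_k=\min_vu_k$, and suppose that

$$u_k(\omega,v)\ge u_j(\omega,v)+m_{k-j}(\theta^j\omega).\tag{10}$$

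By Kingman's theorem, $m_k/k$ converges to a constant $\underline u$, almost everywhere and in $L^1$. Apply the quoted result to $a_k=-m_k$. By (10), the minimizers $v_k$ along the resulting sequence satisfy $u_j(\omega,v_k)\le(\underline u+\varepsilon)j$ for $J\le j\le k$. Any limit point $v_*$ then satisfies

$$\limsup_j u_j(\omega,v_*)/j\le\underline u+\varepsilon .\tag{11}$$

**Lemma 4.** *If $\Phi$ is irreducible, then $k^{-1}\int\min_v\mathbb E\ln|\Xi_kv|\,d\mu\to\gamma$.*

*Proof.* The function $u_k=\mathbb E\ln|\Xi_kv|$ satisfies (10), and $\underline u\le\gamma$.

By Oseledets' theorem, the vectors with exponent below $\gamma$ form a random proper subspace $\mathcal S$. Let $\psi(\omega,v)=\Pr(v\in\mathcal S)$. The Markov property gives

$$\psi(\omega,v)=\int\psi(\theta\omega,\Phi_\omega(\lambda)v)\,\rho_\omega(d\lambda).$$

Hence $\{v:\psi=1\}$ is a proper invariant family, and so it is zero.

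The same identity shows that $\psi^*=\sup_{v\ne0}\psi$ satisfies $\psi^*\le\psi^*\circ\theta$, so $\psi^*$ is almost everywhere constant. By Lévy's zero–one law, $\psi(\theta^k\omega,\Xi_kv)$ converges to the indicator of $\{v\in\mathcal S\}$. The constant is therefore $0$ or $1$.

If it were $1$, we could choose $v_l\ne0$ with $\psi(\omega,v_l)\ge1-2^{-l}$. The spaces $\operatorname{span}\{v_l:l\ge J\}$ decrease to a nonzero subspace. That subspace lies in $\mathcal S$ with probability at least $1-2^{1-J}$ for every $J$, contradicting $\{\psi=1\}=0$.

Thus $\psi^*=0$, and every fixed nonzero vector almost surely has exponent $\gamma$. Dominated convergence and (11) give $\gamma\le\underline u+\varepsilon$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $mk$ generations, and then Lemmas 2 and 3. Let $n\to\infty$, using (A2), and then let $m\to\infty$. We obtain

$$\liminf_n\Gamma_n\ge\frac1k\int\min_v\mathbb E\ln|\Xi_kv|\,d\mu-\frac1k .$$

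By Lemma 4, the right side tends to $\gamma$ on each irreducible factor. ∎

## IV. Exact stability at any switching rate

For sparse networks we can identify the limit itself. Suppose that the snapshots are undirected and that each node has at most $\Delta$ neighbors. Suppose also that they have a *local limit*: the law of the weighted graph seen from a uniform node converges locally, in $\mu$-probability, to a law $\nu_\omega$. This implies (A2), with $\rho_\omega$ the expected spectral measure at the root.

In this section we use the limiting branching process. A particle $w$ of generation $j$ draws a rooted graph $(L,o)$ from $\nu_{\theta^j\omega}$. Its children are the vectors $W_yw$, where $W_y=\Phi_{\theta^j\omega}(L)_{yo}$. Each column of $L^r$ has at most $(\Delta+1)^r$ nonzero entries, and $\|C_r\|\le c^{r+1}/r!$. Hence, for each $p>0$, the sum $\sum_y\|W_y\|^p$ is uniformly bounded and has uniformly small tails. Define

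$$Z_k(p,\omega,v)=\mathbb E\sum_{w\in\mathcal G_k}|w|^p,\qquad
P(p)=\lim_k\frac1k\int\ln\max_vZ_k\,d\mu .$$

The limit exists by subadditivity.

**Theorem 2.** *Assume (A1) and (A3), and let the snapshots be undirected, of bounded degree, with a local limit. If $\Phi$ is irreducible, then*

$$\lim_{n\to\infty}\Gamma_n=\inf_{0<p\le2}\frac{P(p)}p .\tag{12}$$

*In general, the limit is the largest value of the right side over the factors. The bound $\limsup_n\Gamma_n\le P(p)/p$ holds for $0<p\le2$ without (A3).*

By the spectral theorem, $Z_k(2,\omega,v)=\mathbb E|\Xi_kv|^2$. Thus $P(2)/2$ is the mean-square exponent of the master equation (4).

If the local limit is a fixed vertex-transitive graph, then $Q_k$ is not random. In that case $Z_k(p)\ge Z_k(2)^{p/2}$, and the infimum is attained at $p=2$. On random regular graphs, therefore, the typical growth of the network is the mean-square growth of a single mode of its twin.

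### Upper bound

Let $\Psi$ be the network propagator over $k$ intervals. Its law is invariant under relabeling. Put

$$\mathcal N(X)=\min_{x\in\mathbb C^d}\sum_i|X_i-x|^p,\qquad z_n=\mathbb E\sum_y\|\Psi_{y1}\|^p .$$

We claim that

$$\mathbb E\,\mathcal N(\Psi X)\le C_{d,p}\,z_n\,\mathcal N(X).\tag{13}$$

For $p\le1$ this follows from subadditivity of $t^p$, because $\Psi$ preserves synchronous vectors.

For $1\le p\le2$, consider the bilinear map $(a,x)\mapsto\sum_ia_{\pi i}(x_i-\bar x)$ from $\ell^p\times\ell^p$ to $L^p(\pi)$. Its norm is at most $2/n$ for $p=1$. For $p=2$, its second moment is $\|a-\bar a\|^2\|x-\bar x\|^2/(n-1)$, so its norm is at most $2/\sqrt n$. Bilinear Riesz–Thorin interpolation gives the bound $2n^{-1/p}$. Applying this to each row of $\Psi$, coordinate by coordinate, proves (13).

For fixed $n$, the quantity $\mathcal N^{1/p}$ is comparable to the transverse norm. Iterating (13) and using Jensen's inequality gives

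$$p\,\Gamma_n\le\frac1k\int\ln(C_{d,p}z_n)\,d\mu .$$

To let $n\to\infty$, truncate each series $\Phi(L)$ at order $r$. The error in column sums of $p$th powers is small uniformly in $n$. After truncation, a perturbation starting at one node occupies a bounded number of nodes. Each relabeling places these at uniformly random distinct positions. Their $r$-neighborhoods are disjoint with probability tending to one, and they are asymptotically independent samples from the local limit.

Thus $z_n$ is uniformly bounded and converges, in $\mu$-probability, to the corresponding sum over the branching process. That sum is at most a constant times $\max_vZ_k$. Letting $k\to\infty$ proves $\limsup_n\Gamma_n\le P(p)/p$.

The same truncation shows that the forms $Q_k$ converge in law. Lemma 1 therefore holds for $\liminf_n\Gamma_n$ with the limiting process. Lemma 2 applies to that process with the same proof.

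### Lower bound

Assume from now on that $\Phi$ is irreducible.

**Lemma 5.** *For $0<p\le2$, we have $k^{-1}\ln\min_vZ_k\to P(p)$, almost everywhere and in $L^1$.*

*Proof.* The function $u_k=\ln Z_k$ satisfies (10). The set

$$E_\omega=\{v:\limsup_k k^{-1}\ln Z_k(p,\omega,v)<P(p)\}$$

is a proper subspace. If $v\in E_\omega$, then $\sum_ke^{-kP'}Z_{k+1}(p,\omega,v)<\infty$ for some $P'<P(p)$. Since

$$Z_{k+1}(p,\omega,v)=\mathbb E\sum_yZ_k(p,\theta\omega,W_yv),$$

almost surely every $W_yv$ lies in $E_{\theta\omega}$. Let $B$ be the orthogonal projection onto $E_{\theta\omega}^\perp$. Then

$$0=\mathbb E\sum_y|BW_yv|^2=\int|B\Phi_\omega(\lambda)v|^2\rho_\omega(d\lambda).$$

So $E$ is invariant, hence zero, and (11) completes the proof. ∎

Let $\Gamma_*$ be the right side of (12). Then $|\Gamma_*|\le\ln\kappa$. Let $n_k(\omega)\ge1$ be the minimum over $v$ of the expected number of nonzero particles in $\mathcal G_k$. It is attained, by lower semicontinuity. We distinguish two cases.

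**Case 1: $n_k=1$ almost everywhere, for every $k$.** Fix $k$ and a minimizing $v$. It almost surely has exactly one nonzero descendant in each generation up to $k$. The block columns of $\Phi(L)$ sum to $\Phi(0)$, so

$$\Phi(L)(e_o\otimes v)=e_{y(o)}\otimes\Phi(0)v .$$

By the spectral theorem, $\Phi(\lambda)v=f(\lambda)\Phi(0)v$ on $\operatorname{supp}\rho$, where $f(L)e_o=e_{y(o)}$.

A property that holds almost surely at the root of a local limit holds almost surely at all its nodes [18]. Hence $f(L)^2e_o$ is also a unit vector. This gives $\int|f|^2d\rho=\int|f|^4d\rho=1$, so $|f|=1$ almost everywhere.

Repeating this in each generation shows that $|\Xi_kv|^p=Z_k(p,\omega,v)$ almost surely. Lemma 5 then gives $P(p)/p\le\gamma$, and Theorem 1 supplies the lower bound.

**Case 2: for some $k$, $n_k>1$ on a set of positive measure.** Compactness and Fatou's lemma give $\liminf_{p\to0}\min_vZ_k\ge n_k$. By superadditivity, $\liminf_{p\to0}P(p)>0$.

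Fix $\varepsilon>0$ and put $a=\Gamma_*-\varepsilon$. Choose $p_0\in(0,2)$ with $P(p_0)>p_0(\ln\kappa+|a|)$. The functions $p\mapsto k^{-1}\ln Z_k$ are convex, uniformly bounded above on $[p_0/2,3]$, and uniformly bounded below on $[p_0,2]$. They are therefore uniformly Lipschitz on $[p_0,2]$.

Apply Lemma 5 on a finite grid of values of $p$. For a large $k$, we obtain a set $G$ with $\mu(G)>1-\varepsilon$ on which, for all unit $v$,

$$Z_k(p)\ge8e^{pka}\quad(p_0\le p\le2),\qquad Z_k(p_0)\ge8\kappa^{p_0k}e^{p_0k|a|}.$$

Discard the particles with $|w|<\eta$. For small $\eta$ this at most halves these lower bounds, since $Z_k(p_0/2)$ is bounded. For $p\le p_0$ we have $|w|^p\ge\kappa^{-p_0k}|w|^{p_0}$. Consequently, on $G$,

$$\mathbb E\sum_{w\in\mathcal G_k,\ |w|\ge\eta}\big(e^{-ka}|w|\big)^p\ge4\qquad(0\le p\le2).\tag{14}$$

To use all these exponents at once, let $h(t)=(1+t^{-\alpha})^{-1/\alpha}$ with $\alpha>0$. This function is increasing and subadditive, and

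$$2^{-1/\alpha}\min(1,t)\le h(t)\le\min(1,t).$$

The function $x\mapsto\ln h(e^x)$ has slope in $(0,1)$ and second derivative of modulus at most $\alpha/4$. Take $\alpha$ small. By Taylor's theorem, for each $t$ there is $p\in(0,2)$ such that

$$h(t|w|^2)\ge\tfrac12\,h(te^{2ka})\big(e^{-ka}|w|\big)^p\qquad(\eta\le|w|\le\kappa^k).$$

By (14), $\mathbb E\sum_wh(t|w|^2)\ge2h(te^{2ka})$ on $G$. Off $G$, subadditivity gives the lower bound $h(t\kappa^{-2k})$.

Iterate over $m$ blocks of $k$ generations, of which $m'$ start in $G$. Then

$$\mathbb E\sum_{w\in\mathcal G_{mk}}h(t|w|^2)\ge2^{m'}h(te^b),\qquad b=2km'a-2k(m-m')\ln\kappa .$$

Let $D=\kappa^{2mk}$. We have $g\ge h/2$. For $t\le D$ we also have $te^b\le D^2$, and hence

$$g(te^b)\le2^{1/\alpha}\big[1+\ln(1+D^2)\big]\,h(te^b).$$

The bracket grows linearly in $m$. For large $m$, condition (7) therefore holds for $mk$ generations, with this $b$, whenever $m'\ge m/2$. On the remaining set, of measure at most $2\varepsilon$, it holds with $b=-\ln D$. Altogether,

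$$\int b\,d\mu\ge2mk\,(a-6\varepsilon\ln\kappa).$$

Lemmas 1 and 2 give $\liminf_n\Gamma_n\ge a-6\varepsilon\ln\kappa-1/(mk)$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves Theorem 2. ∎

### Stuart–Landau oscillators

Random networks can beat static ones, even though they cannot beat their twins. For the Stuart–Landau oscillators of Ref. [3],

$$JF=\begin{pmatrix}-2&0\\-2c_2&0\end{pmatrix},\qquad JH=\begin{pmatrix}1&-c_1\\c_1&1\end{pmatrix},$$

and the static threshold at $c_1=-1.8$, $c_2=4$ is about $2.9$.

On each interval, pair a random fraction $q$ of the nodes with coupling strength $u$, so that the budget is $\sigma=qu$. Let $\Phi_0$ and $\Phi_u$ be the propagators at gains $\sigma\lambda=0$ and $\sigma\lambda=2u$. Then $e^{P(2)}$ is the spectral radius of

$$(1-\tfrac q2)\,\Phi_0\otimes\Phi_0+\tfrac q2\,\Phi_u\otimes\Phi_u .$$

At $q=0$ the leading eigenvalue is simple and equals $1$. Its derivative in $q$ is $\frac12[(\ell^{\mathsf T}\Phi_ur)^2-1]$, where $\ell,r$ are the leading left and right eigenvectors of $\Phi_0$, with $\ell^{\mathsf T}r=1$. This derivative is negative for large $u$, because $\|\Phi_u\|\le e^{\tau(\|JF\|-2u)}$.

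Fix such a $u$. By Theorem 2, every sufficiently small $q>0$ gives $\Gamma_n<0$ for all large $n$. The required budget can thus be made arbitrarily small, at any switching rate.

## V. Universal cost of randomness for one-dimensional maps

For one-dimensional maps the ordering is strict. Consider

$$x_i[t+1]=\beta F(x_i[t])-\sigma\sum_jL_{ij}[t]F(x_j[t]),$$

and suppose that $\Gamma_s=\int\ln|F'(s)|\,d\mu$ is finite. The optimal static network has exponent $\Lambda(\sigma)=\Gamma_s+\ln|\beta-\sigma|$.

**Corollary 3.** *Let the snapshots be undirected, with nonnegative weights, trace $n-1$, degrees at most $\Delta$, norm at most $R$, and a local limit. If $0<\sigma R<\beta$, then*

$$\lim_n\gamma_n<\Lambda(\sigma)<\Gamma_s+\tfrac12\ln\!\Big[(\beta-\sigma)^2+\frac{\sigma^2}\Delta\Big]\le\lim_n\Gamma_n .$$

*Equality holds on the right for $\Delta$-regular snapshots with equal weights.*

*Proof.* The scalar $F'(s)$ factors out and contributes $\Gamma_s$. What remains is $\Phi(z)=\beta-\sigma z$, which is irreducible and satisfies (3). Let $A_{oy}$ be the edge weights and $k_o=\sum_yA_{oy}$, so that $\mathbb Ek_o=1$. Then

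$$P(p)=\int\ln\mathbb E\Big[(\beta-\sigma k_o)^p+\sigma^p\sum_yA_{oy}^p\Big]\,d\mu .$$

For $p\le1$ the bracket is at least $\beta^p$. For $1\le p\le2$, convexity bounds its expectation below by $(\beta-\sigma)^p+\Delta(\sigma/\Delta)^p$. In both cases

$$P(p)/p\ge\tfrac12\ln[(\beta-\sigma)^2+\sigma^2/\Delta],$$

because $\ell^p$ norms decrease with $p$. Regular snapshots with equal weights attain this bound at $p=2$. Theorem 2 now gives the claims about $\Gamma_n$.

Finally, $\gamma_n\to\Gamma_s+\iint\ln(\beta-\sigma\lambda)\,d\rho_\omega\,d\mu$. Each $\rho_\omega$ has mean $1$ and variance at least $1/\Delta$, so strict concavity gives the first inequality. ∎

Perfect matchings show how large the difference can be. Take the optoelectronic parameters of Ref. [3], $\beta=2.8$ and $\Gamma_s=-0.5855$, with $\sigma<1.4$. The optimal static network synchronizes for $\sigma>1.004$. Large random matchings never synchronize in this range, since

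$$(\beta-\sigma)^2+\sigma^2\ge3.92>e^{-2\Gamma_s}\approx3.23 .$$

Now label $n=2^N$ nodes by binary vectors. At each step, match every $x$ with $x+a$, for one uniformly chosen $a\ne0$. These matchings commute. As $n\to\infty$, each transverse mode sees the eigenvalues $0$ and $2$ equally often. The exponent tends to $\Gamma_s+\frac12\ln[\beta(\beta-2\sigma)]$, which is negative for $\sigma>0.825$.

The two temporal networks have the same nonnegative weights and isomorphic snapshots. The commuting one lowers the static threshold by about $18\%$, while the random one loses synchrony throughout the range.

## VI. Discussion

Under (A1)–(A3), independently shuffling the nodes of a large network gains nothing over shuffling its eigenvalues. The $d$-dimensional exponent $\gamma$ of the commutative theory is therefore a lower bound for a broad class of noncommuting networks. In particular, $\gamma>0$ rules out stable synchrony for all large $n$, whatever the topology behind the spectrum. For undirected networks of bounded degree with a local limit, Eq. (12) gives the exponent exactly.

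These results concern linear stability, with $n\to\infty$ at fixed $\tau$ and $R$. They do not cover small networks or unbounded hubs, so sparse Erdős–Rényi graphs are included only after their degrees are capped. The twin may also need negative weights, although the matching example does not. Whether a nonnegative commuting competitor always exists remains open.

The independence of the labels is the other main restriction. It excludes noise added to a fixed labeled design, as in Fig. 6 of Ref. [3], and edges that persist while others change. Our results also place no limit on deliberately designed noncommuting networks. Within the remaining assumptions, they show that any advantage over commuting designs must come from labels that are not independently uniform. How much memory in the labels such an advantage requires is a natural next question.
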